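# Failure of Kōmura's Theorem in Smooth, Strictly Convex, Non-Hilbert Spaces of Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

**Abstract** The Brezis–Crandall–Pazy resolvent of a maximal monotone operator $T$ is the implicit Euler step for $Ju'+T(u)\ni0$, where $J$ is the duality mapping. By Kōmura's theorem, in a Hilbert space this inclusion has a solution from every point of the domain of $T$. We prove that, among smooth and strictly convex real Banach spaces of dimension at least five, only Hilbert spaces have this property. Every other such space, even of finite dimension, carries an everywhere defined maximal monotone operator of type (D), with bounded range, for which no local solution starts at the origin. In smooth and strictly convex planes solutions always exist. Dimensions three and four are left open.

**Keywords** Maximal monotone operator · Moreau–Yosida regularization · Doubly nonlinear evolution equation · Characterization of Hilbert spaces

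**Mathematics Subject Classifications (2020)** 47H05 · 47J35 · 34A60 · 46C15

## 1 Introduction

Throughout, $X$ is a real Banach space with dual $X^*$ and duality mapping $J=\partial\frac12\|\cdot\|^2$. An operator $T:X\rightrightarrows X^*$ is *monotone* when $\langle x-y,x^*-y^*\rangle\ge0$ for all $x^*\in T(x)$ and $y^*\in T(y)$. It is *maximal monotone* when, in addition, it has no proper monotone extension.

For $X$ reflexive, smooth and strictly convex, Brezis, Crandall and Pazy [4] defined the resolvent $R_\lambda$ and the Moreau–Yosida regularization $T_\lambda$ of a maximal monotone $T$ by

$$J\Big(\frac{R_\lambda x-x}{\lambda}\Big)+T_\lambda x=0,\qquad T_\lambda x\in T(R_\lambda x).\tag{1}$$

Marques Alves and Svaiter [11] extended this construction to operators of type (D) in an arbitrary Banach space, keeping the given norm. Equation 1 is one step of the implicit Euler scheme for

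$$Ju'(t)+T(u(t))\ni0,\qquad u(0)=x_0\in\operatorname{Dom}(T).\tag{2}$$

In Hilbert spaces, the principal application of the regularization is Kōmura's theorem [3, 10], which says that Eq. 2 always has a solution. Since the regularization is available for other norms, one may ask whether this theorem is too.

Equation 2 is the basic *doubly nonlinear* evolution equation. Colli and Visintin [6] and Colli [5] solved equations of this kind, under compactness assumptions, when $T$ is a subdifferential or is Lipschitz and strongly monotone. The subdifferential case has a large theory; see [1, 12, 15]. In finite dimensions, with a smooth and strictly convex norm, Eq. 2 is solvable if $T$ is a subdifferential, and by Peano's theorem if $T$ is continuous. On the negative side, Ohta and Sturm [14] and Ohta [13] showed that convex gradient flows need not be contractive for non-Euclidean norms. In a non-reflexive space, a constant $T$ outside the range of $J$ admits no solution; this is the obstruction noted in [11] for Eq. 1.

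We prove that *a smooth and strictly convex space of dimension at least five in which Eq. 2 is always locally solvable is a Hilbert space* (Theorem 6.2). To our knowledge, no finite-dimensional example of nonexistence was known.

The obstruction is oscillation. A monotone operator can make $Ju'$ circulate arbitrarily fast around a plane section of the dual ball. Unless the norm is Euclidean, there are arbitrarily small sections for which this changes the mean direction of motion (Section 3). We combine this effect with simple convex potentials (Section 4) to make the outgoing position of a trajectory depend discontinuously on its incoming position (Section 5). A sequence of such devices accumulating at the origin excludes every solution (Section 6).

Stages accumulating at the initial time are familiar from Godunov's counterexample to Peano's theorem in infinite dimensions [8]. We describe fast motion by invariant measures, as in [2]. Maxima of affine functions were used as test potentials in [13].

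## 2 Basic Results and Notation

A *local solution* of Eq. 2 is an absolutely continuous, a.e. differentiable map $u:[0,\tau]\to X$, $\tau>0$, with $u(0)=x_0$, that satisfies the inclusion a.e.

**Theorem 2.1** ([10], [3, Theorem 3.1]) *If $X$ is a Hilbert space and $T$ is maximal monotone, then Eq. 2 has a solution on $[0,\infty)$.*

The next result may be taken as the definition of type (D).

**Theorem 2.2** (see [11, Sections 2 and 3]) *An operator is maximal monotone of type (D) if and only if its graph is the set where $h$ equals the duality product, for some lower semicontinuous convex $h$ on $X\times X^*$ such that $h$ and $h^*$ majorize the respective duality products. This class contains the subdifferentials of proper lower semicontinuous convex functions, and all maximal monotone operators on reflexive spaces.*

Adding the functions $h$ shows that the class is closed under direct products.

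**Theorem 2.3** (Funk, see [9]; Alexandrov, see [7]) *A continuous even function on the sphere of $\mathbb R^3$ is determined by its integrals over great circles. A finite convex function on $\mathbb R^n$ has a second-order Taylor expansion almost everywhere.*

We also use three standard finite-dimensional facts. An everywhere defined, locally monotone operator is monotone. An everywhere defined monotone operator with bounded range is maximal exactly when it has convex values and closed graph. The derivative of a Lipschitz function vanishes a.e. on each level set.

In Sections 3–5, $X$ is five-dimensional, smooth and strictly convex. Thus $J$ is a strictly monotone homeomorphism and $J^{-1}=\nabla H$, where $H(a)=\frac12\|a\|^2$. We write $|\cdot|$ for an auxiliary Euclidean norm and its dual, and $N_D$ for the normal cone operator of a convex set $D$.

## 3 Plane Sections of the Dual Ball

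Let $\Pi\subset X^*$ be a two-dimensional subspace and $E\subset X$ its annihilator. Identify $\Pi$ with $\mathbb C$, with real inner product denoted by a dot, and define $y:X\to\mathbb C$ by $\langle x,\pi\rangle=y(x)\cdot\pi$. Let $a_0$, with $0<\|a_0\|<1$, be the point of least norm in $a_0+\Pi$. Put

$$h(\pi)=H(a_0+\pi),\qquad n(\pi)=\nabla h(\pi)=y(J^{-1}(a_0+\pi)),\qquad D=\{h\le1/2\}.$$

We call $a_0+D$ a *section*. Note that $n$ vanishes only at $0$.

For $h(0)<\theta\le1/2$, let $m_\theta$ be the probability measure on $\{h=\theta\}$ proportional to $ds/|n|$, where $ds$ is arc length. Let $m_{h(0)}=\delta_0$. Define

$$V(\theta)=\int J^{-1}(a_0+\pi)\,dm_\theta(\pi),\qquad\mathcal V=\operatorname{conv}V([h(0),1/2]).$$

The unit normal of a closed curve has integral zero, so $\mathcal V\subset E$.

Let $S(p,\theta)$ be the area of $\{\pi\in\Pi\mid H(p+\pi)\le\theta\}$. Polar coordinates and the implicit function theorem show that $S$ is $C^1$ where it is positive, and that

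$$V(\theta)=-\nabla_pS(a_0,\theta)/\partial_\theta S(a_0,\theta)\qquad(\theta>h(0)).\tag{3}$$

Hence $V$ is continuous. This includes $\theta=h(0)$, where the curves shrink to a point.

**Lemma 3.1** *If $X$ is not Euclidean, there are sections of arbitrarily small diameter for which $V(1/2)$ is not parallel to $J^{-1}a_0$.*

*Proof* Suppose that these vectors are parallel for all sufficiently small sections. We show that $X$ is Euclidean.

*Step 1: equal areas.* The function $p\mapsto\min_{\pi\in\Pi}\|p+\pi\|$ is $C^1$ off $\Pi$ and has connected level sets. On $a_0+\Pi$ its gradient is parallel to $J^{-1}a_0$. Sections with $\|a_0\|$ close to $1$ are uniformly small. By Eq. 3, $S(\cdot,1/2)$ is therefore constant on each level set whose level is slightly below $1$.

For $\|p\|=1$, let $\Sigma_p\subset X^*$ be the annihilator of $J^{-1}p$. After rescaling, we obtain $t_0>0$ such that, for $0<t<t_0$, the area of $\{\pi\in\Pi\mid\|p+\pi\|\le1+t\}$ is the same for all unit $p$ with $\Pi\subset\Sigma_p$.

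For $\xi\in\Sigma_p$ with $|\xi|=1$, define $\rho_\pm>0$ by $\|p\pm\rho_\pm\xi\|=1+t$, and put $M_p(\xi,t)=\rho_+^2+\rho_-^2$. The area above is a quarter of the integral of $M_p$ over the unit circle of $\Pi$. Since $\dim(\Sigma_p\cap\Sigma_{p'})\ge3$, Funk's theorem gives

$$M_p(\xi,t)=M_{p'}(\xi,t)\qquad(\xi\in\Sigma_p\cap\Sigma_{p'}).\tag{4}$$

*Step 2: a quadratic form.* Call a unit $p$ regular if the norm has a second-order expansion at $p$, and let $Q_p$ be its Hessian restricted to $\Sigma_p$. Then $4t/M_p(\xi,t)\to Q_p(\xi,\xi)$ as $t\to0$. So the forms $Q_p$ agree on the intersections of their domains.

Regular points are dense. Choose five of them, $p_1,\dots,p_5$, such that the vectors $v_i=J^{-1}p_i$ form a basis. The $\Sigma_{p_i}$ are the coordinate hyperplanes of the dual basis. Matching coefficients gives a quadratic form $Q$ on $X^*$ that extends all the $Q_{p_i}$. For any regular $p$, the form $Q-Q_p$ vanishes on at least three distinct hyperplanes of $\Sigma_p$. Hence $Q=Q_p$ on $\Sigma_p$.

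*Step 3: regularity.* Here $c$ denotes various positive constants. For small $t$ we have $M_{p_i}\ge ct$. Let $\|p\|=1$ and $v=J^{-1}p$. Let $x\in X$ be small and let $\delta$ be its Euclidean distance from $\mathbb Rv$.

Two of the $v_i$ form a linearly independent triple with $v$, uniformly in $v$. Thus $x$ has distance at least $c\delta$ from some $\operatorname{span}(v,v_i)$. Equivalently, $\langle x,\xi\rangle\ge c\delta$ for some $\xi\in\Sigma_p\cap\Sigma_{p_i}$ with $|\xi|=1$. Testing $v\pm x$ with $p\pm\rho_\pm\xi$ and using Eq. 4, we get

$$\|v+x\|+\|v-x\|\ge\frac{2+c\delta\sqrt t}{1+t}.$$

If $\sqrt t$ is a small multiple of $\delta$, the right side is at least $2+c\delta^2$. Writing $x=sv+\hat x$ with $|\hat x|=\delta$, we also have $\big|\|v+x\|-\|v-x\|\big|\ge2|s|-2\|\hat x\|$. Together these give

$$\|v+x\|^2+\|v-x\|^2\ge2+c|x|^2.$$

By homogeneity, $\|\cdot\|^2$ is strongly convex. Therefore $J^{-1}$ is Lipschitz.

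*Step 4: integration.* View $Q$ also as a linear map $X^*\to X$, and $v=J^{-1}p$ as a function on the dual unit sphere. Since $\langle dv,p\rangle=0$, Step 2 gives, for almost every $p$,

$$dv(\xi)=Q\xi-Q(p,\xi)v\qquad(\xi\in\Sigma_p).$$

The map $p\mapsto v$ is a Lipschitz surjection between the unit spheres. By the area formula, $dv$ is injective on a set of positive measure, so $Q$ has rank at least four.

Put $\varphi(p)=e^{Q(p,p)/2}$. Then $d(\varphi v)=\varphi\,Q\,dp$. Taking the exterior derivative in the sense of distributions, we find $d\varphi\wedge d\ell=0$ on the sphere for every linear function $\ell=Q(\cdot,\xi)$, $\xi\in X^*$. At each point these $d\ell$ span at least three dimensions, so $d\varphi=0$. Thus $Q(p,p)$ is a constant multiple of $\|p\|^2$, and the constant is not zero. □

**Definition 3.2** Suppose that $a_0$ is positive on $\mathcal V$. Let $b$ and $b_0$ be the multiples of $V(1/2)$ and $J^{-1}a_0$ at which $a_0=1$. The section is *drifting* if there is $\zeta\in E^*$ such that $\zeta(b_0)=1$, $0\le\zeta\le2a_0$ on $\mathcal V$, and the zeros of $\zeta$ in $\mathcal V$ are exactly the multiples of $b$ in $\mathcal V$.

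**Corollary 3.3** *If $X$ is not Euclidean, there are drifting sections of arbitrarily small diameter.*

*Proof* Take a section from Lemma 3.1, so small that $a_0$ is positive on $\mathcal V$. The curve $\hat V=V/\langle V,a_0\rangle$ is not constant. Let $\theta_1$ maximize $|\hat V(\theta)-b_0|$. Replacing $a_0$ by $a_0/\sqrt{2\theta_1}$ gives, by homogeneity, another small section, for which the maximum occurs at $1/2$. The curve $\hat V$ now lies in the Euclidean ball centered at $b_0$ with $b$ on its boundary. Take

$$\zeta(x)=\frac{(\langle x,a_0\rangle b-x)\cdot(b-b_0)}{|b-b_0|^2}.\qquad\square$$

For $w,y\in\mathbb C$ with $\operatorname{Re}w\ge0$, consider the variational inequality

$$-y\in w\pi+N_D(\pi).\tag{5}$$

It has a solution $\pi\in D$, since $D$ is compact and convex. If it has two, then monotonicity and the strict convexity of $D$ force both normal vectors to vanish, and then $w=y=0$. Hence, for $(w,y)\ne(0,0)$, there is a unique solution $\pi(w,y)$. It is continuous and positively homogeneous of degree zero.

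**Lemma 3.4** *Let $Jv\in a_0+\partial D$. Let $u_l,\xi_l,w_l$ be Lipschitz maps from $[0,\tau]$ to $X,X^*,\mathbb C$, with $\operatorname{Re}w_l\ge0$ and $\operatorname{Im}w_l\ge0$, such that a.e.*

$$Ju_l'=a_0+\pi_l+\xi_l,\qquad-y(u_l)\in w_l\pi_l+N_D(\pi_l).$$

*Assume that $\xi_l,w_l\to0$ in $W^{1,\infty}$, that $u_l\to u$ uniformly, and that $u(0)\in E-t_0v$ with $t_0>0$. Then:*

1. *$u'=v$ before time $t_0$, and $u\in E$ afterwards.*
2. *After $t_0$ we have $u'\in\mathcal V$ a.e., and $u'=J^{-1}a_0$ on any interval where $w_l=0$ for all large $l$.*
3. *If $t'<t_0<t''$ and, for large $l$, $w_l$ is a nonzero imaginary constant on $[t',t'']$, then $u'=V(1/2)$ on $(t_0,t'')$.*

*Proof* Write $y_l=y(u_l)$. Then $y_l'=n(\pi_l)+o(1)$ uniformly. Where $y(u)\ne0$, we have $\pi_l\to\pi(0,y(u))$ locally uniformly, so $y(u)'$ is a negative multiple of $y(u)$. The direction of $y(u)$ is therefore constant, and $u'=v$ until $t_0$.

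Let $\varrho_l=\operatorname{dist}(-y_l,w_lD)$. Where $\varrho_l>0$, we have $\pi_l\in\partial D$ and $-y_l=w_l\pi_l+r\,n(\pi_l)$ with $0<r\le C(\varrho_l+|w_l|)$. Adding $r\,n(\pi_l)$ to $y_l$ would reduce the distance to zero. Since the distance is convex in $y_l$ and Lipschitz in $w_l$,

$$\varrho_l'\le-\frac{\varrho_l}{C(\varrho_l+|w_l|)}+o(1)\qquad\text{a.e. on }\{\varrho_l>0\}.\tag{6}$$

This proves the rest of item 1.

Fix an interval $I\subset[t_0,\tau]$ and integrate Eq. 6 over it. We find that the measure of $I\cap\{w_l=0,\ y_l\ne0\}$ tends to zero. Since $y_l'=0$ a.e. on $\{y_l=0\}$, it follows that $\pi_l\to0$ in measure on $I\cap\{w_l=0\}$. This proves the last assertion of item 2.

Where $w_l\ne0$, put $\omega_l=w_l/|w_l|$ and $Z_l=-y_l/w_l$. Elsewhere put $\omega_l=i$. By Eq. 6, $\operatorname{dist}(Z_l,D)\to0$ in measure on $I\cap\{w_l\ne0\}$. We have $\pi_l=\pi(\omega_l,-\omega_lZ_l)$, and $\pi(\omega,-\omega Z)=Z$ for $Z\in D$. Hence $Z_l-\pi_l\to0$ in measure on that set.

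Let $\Phi\in C_c^1(\mathbb C)$. The function $|w_l|\Phi(Z_l)$, extended by zero, is Lipschitz and tends uniformly to zero. Its derivative is $-\nabla\Phi(Z_l)\cdot(\bar\omega_ly_l')+O(|w_l'|)$ where $w_l\ne0$, and is zero a.e. elsewhere. Therefore any weak limit $\mu$ of the distributions of $(\omega_l,\pi_l)$ over $I$ satisfies

$$\int\nabla\Phi(\pi)\cdot(\bar\omega\,n(\pi))\,d\mu=0.$$

Taking $\Phi=h$ near $D$ gives $\int\operatorname{Re}\omega\,|n|^2d\mu=0$. Thus $\omega=i$ almost everywhere on $\{\pi\ne0\}$, and the $\pi$-marginal $m$ of $\mu$ satisfies $\int\nabla\Phi\cdot(in)\,dm=0$.

Multiplying $\Phi$ by functions of $h$ shows that almost every conditional measure of $m$ on a curve $\{h=\theta\}$ satisfies the same identity. After multiplication by $|n|$, such a measure annihilates all tangential derivatives, so it is a multiple of arc length. Hence $m$ is a mixture of the $m_\theta$. The mean of $u'$ over $I$ equals $\int J^{-1}(a_0+\pi)\,dm$, which lies in $\mathcal V$. This proves item 2.

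In item 3, $\pi_l$ is continuous on $[t',t'']$, and $\pi_l(t')\in\partial D$ for large $l$. On any interval where $\pi_l$ is interior to $D$, we have $y_l=-w_l\pi_l$, so $y_l'\cdot\pi_l'=0$. There

$$\frac d{dt}H(a_0+\pi_l+\xi_l)=\langle u_l',\xi_l'\rangle=o(1).$$

Thus $h(\pi_l)\to1/2$ uniformly on $[t',t'']$, and $m=m_{1/2}$ for every $I\subset[t_0,t'']$. □

## 4 Gates

Fix a unit vector $v_*$ and the open convex cone

$$\Omega=\{x\mid\langle x,Jv_*\rangle>\|x\|/2\}.$$

A *direction* is a unit vector $v$ close to $v_*$. In particular we require $\|Jv-Jv_*\|\le1/4$, so that $Jv\ge\|\cdot\|/4$ on $\Omega$. Put $Y_v=\ker Jv$. A *trajectory* of $A:X\rightrightarrows X^*$ is a Lipschitz curve with $Ju'\in A(u)$ a.e.

**Definition 4.1** A *gate* from $v$ to $v'$ is an everywhere defined operator $A$ with bounded range such that:

1. $-A$ is maximal monotone, and $J^{-1}$ maps the range of $A$ into a compact convex subset of $\Omega$.
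2. $A=a^-$, a positive multiple of $Jv$, on a nonempty open set $O^-$ with $O^--\Omega\subset O^-$.
3. $A=a^+$, a positive multiple of $Jv'$ with $\|a^+\|\le\|a^-\|$, on a nonempty open set $O^+$ with $O^++\Omega\subset O^+$.

We call $O^-$ the *entrance* and $O^+$ the *exit*. The *cost* is the diameter of the range divided by $\|a^-\|$.

We always take directions so close to $v_*$, and costs so small, that the range condition in item 1 is automatic.

A *passage* is a trajectory defined on $\mathbb R$. It begins on a line $x+\mathbb Rv$ and ends on a line $x'+\mathbb Rv'$, with $x\in Y_v$ and $x'\in Y_{v'}$. We call $x$ its *input* and $x'$ its *output*. Any trajectory from $O^-$ to $O^+$ extends by half-lines to a passage. Statements about inputs and outputs concern all passages; we never need passages to exist or to be unique.

Multiplying a gate by a positive constant only rescales time. Dilating a gate dilates its inputs and outputs. For a gate from $v$ to $v$, translation by $o\in Y_v$ adds $o$ to both. Translation along $v$ changes neither, and it can make the entrance contain any given bounded set.

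**Lemma 4.2** *Let $A_1$ be a gate from $v$ to $v'$ and let $R>0$. Inputs with $|x|\le R$ have bounded outputs. Let $A_2$ be a gate from $v'$ to $v''$, normalized by $a_2^-=a_1^+$, whose entrance contains a sufficiently large ball, depending only on $A_1$ and $R$. Then $A_1+A_2-a_1^+$ is a gate whose cost is at most the sum of the two costs. For $|x|\le R$, each of its outputs is an output of $A_2$ whose input is an output of $A_1$ with input $x$.*

*Proof* The sum is a gate with entrance $O_1^-\cap O_2^-$ and exit $O_1^+\cap O_2^+$. The bound on the cost follows from $\|a_2^-\|\le\|a_1^-\|$.

Choose $R_1$ such that $x-R_1v\in O_1^-$ whenever $|x|\le R$. From these points, trajectories of $A_1$ reach $O_1^+$ in bounded time, hence within a fixed ball. This bounds the outputs. If $O_2^-$ contains a larger ball, a passage of the sum follows $A_1$ until it reaches $O_1^+\cap O_2^-$. It then remains in $O_1^+$ and follows $A_2$. □

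We call this operation *composition*.

Most of our gates have the following form. Let $f\ge0$ be convex, with Lipschitz constant at most $\kappa/8$, and let $\ell_-<\ell_+$. Put

$$A=Jv-\partial\max\{f,\ \kappa(\ell_--Jv),\ \kappa(Jv-\ell_+)\}.\tag{7}$$

The functions $F_-=\kappa(Jv-\ell_-)+f$ and $F_+=\kappa(Jv-\ell_+)-f$ satisfy $F_->F_+$. Both increase by at least $\kappa\|x\|/8$ under translation by $x\in\Omega$. So $A$ is a gate from $v$ to $v$, of cost at most $2\kappa$, with entrance $\{F_-<0\}$ and exit $\{F_+>0\}$.

Between the entrance and the exit, each passage has a single *middle part*. It lies in $\{F_->0>F_+\}$, where $A=Jv-\partial f$. This open set contains the slab $\{\ell_-<Jv<\ell_+\}$.

For small $d\in Y_v\setminus\{0\}$, put

$$v_d=\frac{v+d}{\|v+d\|^2},\qquad\xi_d=Jv_d-Jv.$$

Then $\langle v_d,\xi_d\rangle=0$. By strict convexity $\|v_d\|<1$, so $\langle d,\xi_d\rangle=-\langle v,\xi_d\rangle>0$. Define $\nu_d=\xi_d/\langle d,\xi_d\rangle$. It depends continuously on $d$ and satisfies $\nu_d(d)=1$ and $\nu_d(v)=-1$.

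**Lemma 4.3** *For every $R>0$, each of the following is achieved on inputs with $|x|\le R$ by a gate from $v$ to $v$.*

1. *(Sweep.) For given $d$ and $c\in\mathbb R$, the output is $x+(c-\nu_d(x))_+d$.*
2. *(Projection.) For given $d$, the output is $P_dx=x-\nu_d(x)d$.*
3. *(Collapse.) For a given subspace $W\subset Y_v$, the output $x'$ lies in $W$, and $|x'-x|\le C\operatorname{dist}(x,W)$.*

*In items 1 and 2 the cost tends to zero with $d$, uniformly in $R$ and $c$. In item 3 any positive bound on the cost can be prescribed, and $C$ does not depend on $R$.*

*Proof* For item 1, use Eq. 7 with $f=2\langle d,\xi_d\rangle(c-\nu_d)_+$, $\ell_+=0$, and $\ell_-$ very negative. The function $s\mapsto\langle J^{-1}(Jv+s\xi_d),\xi_d\rangle$ is strictly increasing and vanishes at $s=1$. So the middle part moves with velocity $v$ until it meets $\{\nu_d=c\}$. It then stays in this hyperplane, with velocity $v_d$. It ends where $Jv=0$, which gives the formula.

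For item 2, compose the sweep for $(-d,c)$, with $c$ large, and the sweep for $(d,0)$.

For item 3, let $f$ be a small multiple of the Euclidean distance from $\mathbb Rv+W$. Where $f>0$, the gradient $\nabla f$ has fixed length and annihilates $v$. Strict monotonicity and compactness give

$$\langle J^{-1}(Jv-\nabla f),\nabla f\rangle\le-\gamma<0.$$

So the middle part reaches $\mathbb Rv+W$ in time $O(\operatorname{dist}(x,W))$ and stays there, provided $\ell_+-\ell_-$ is large. On that subspace $\langle u'-v,Ju'-Jv\rangle=0$, whence $u'=v$. □

**Lemma 4.4**

1. *Let $W\subset Y_v$ be a subspace and $\varepsilon>0$. There is a continuous map $\nu\mapsto d\in W$ on the unit sphere of $W^*$ such that $0<|d|<\varepsilon$ and $\nu_d|_W$ is a positive multiple of $\nu$.*
2. *Let $U\subset W\subset Y_v$ with $\dim W/U=2$, and let $x,x'\in W\setminus U$. Some product of three projections $P_d$, with $d\in W$ as small as desired, fixes $U$ pointwise and sends $x$ into $(0,\infty)x'+U$.*

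*Proof* Extend $\nu$ by $\nu(v)=0$ and fix a small $t>0$. On $\mathbb Rv+W$, the functional $Jv+t\nu$ attains its norm in a unique direction $v+d$. The vector $d$ is small and continuous in $\nu$. By smoothness, $J(v+d)$ is a positive multiple of $Jv+t\nu$ on this subspace. In particular $d\ne0$, and item 1 follows.

Apply item 1 to functionals vanishing on $U$. The corresponding $P_d$ fix $U$. They induce projections of the plane $W/U$ onto any prescribed line, continuously in $\nu$. In this plane, choose such a projection $p_3$ with range $\mathbb Rx'$, and one, $p_2$, with range $\ker p_3$. Choose $p_1$ with range close to $\mathbb Rx$ so that $p_1x\notin\ker p_2$. Then $p_2p_1x$ is a nonzero vector of $\ker p_3$. Turning the range of $p_2$ slightly in the appropriate sense moves this vector into the half-plane $p_3^{-1}((0,\infty)x')$. □

**Lemma 4.5** *Let $v,v'$ be directions, $o\in Y_v$, $R\ge|o|$ and $\varepsilon>0$. There is a gate from $v$ to $v'$, of cost at most $C(\|Jv-Jv'\|+\varepsilon)$, that acts on $\{|x|\le R\}$ as an affine bijection $Y_v\to Y_{v'}$ sending $o$ to $0$. Its entrance can be made to contain any given bounded set.*

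*Proof* Put $x_1=o+\ell v$ and $x_2=\ell'v'$, with $\ell'\gg\ell\gg1$. The direction $v''$ of $x_2-x_1$ then satisfies $\|Jv''-Jv'\|\le\varepsilon$. With $\kappa=8(\|Jv-Jv'\|+\varepsilon)$, define

$$\varphi_1=\langle\cdot-x_1,Jv-(1-\kappa)Jv''\rangle,\qquad\varphi_2=\langle\cdot-x_2,(1-\kappa)Jv''-(1-2\kappa)Jv'\rangle,$$

and $A=Jv-\partial((\varphi_1)_++(\varphi_2)_+)$. Both $\varphi_i$ increase by at least $\kappa\|x\|/8$ under translation by $x\in\Omega$. The entrance $\{\varphi_1<0,\ \varphi_2<0\}$ contains the given set if $\ell$ and $\ell'$ are large.

A passage with $|x|\le R$ follows the directions $v,v'',v'$ in turn, and crosses $\{\varphi_1=0\}$ and $\{\varphi_2=0\}$ transversally. For input $o$, it crosses them at $x_1$ and $x_2$. □

## 5 A Discontinuous Gate

Let $a_0+D$ be a small drifting section and let $v$ be a direction with $Jv=a_0+\pi_1$, $\pi_1\in\partial D$. Choose a nonzero $e\in E\cap\ker\zeta\cap\ker a_0$, and put

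$$g=b-v,\qquad k=b_0-b,\qquad G=\bigcup_{j\ge1}[4^{-j},3\cdot4^{-j}].$$

Since $Jv=a_0$ on $E$ and $v\notin E$, the vectors $e,g,k$ are linearly independent elements of $Y_v$.

**Proposition 5.1** *For every $\eta>0$ there is a gate from $v$ to $v$, of cost at most $C\operatorname{diam}D$ with $C$ absolute, with the following properties.*

1. *Input $0$ gives output $g+k$.*
2. *If the input is $ze+\beta g$, with $0<|z|\le1$ and $-1\le\beta\le2$, then the output is within $\eta|z|$ of*
$$ze+\max\{\beta,1\}g+\alpha k\tag{8}$$
*for some $0\le\alpha\le(1-\beta)_+$. If $|z|\in G$, one can take $\alpha\le1/4$.*

*Proof* We may assume that $\eta$ is small. Choose a projection $q:X\to E$ whose kernel contains $g$ and is contained in $Y_v$. Then $q(v)=b$ and $a_0\circ q=Jv$. Let $z$ also denote the coefficient of $e$ in the basis $e,b,b_0$ of $E$; the coefficient of $b_0$ is $\zeta$. Functions on $E$ are extended to $X$ by composition with $q$.

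*Step 1: the form of the operator.* Let

$$f_0(x)=\max_{\pi\in D}\langle x,\pi_1-\pi\rangle.$$

This function is nonnegative and vanishes on $E-[0,\infty)v$. We will choose a convex $C^2$ function $\psi\ge0$ on $E$, with $\psi(0)=0$ and Lipschitz constant at most $\operatorname{diam}D$ on $X$. We will also choose a $C^1$ function $w:E\to\mathbb C$ with nonnegative real and imaginary parts, supported in $\{-5/2\le a_0\le19/20\}$.

Start from Eq. 7 with $f=f_0+\psi$, $\kappa=16\operatorname{diam}D$, $\ell_-=-3$ and $\ell_+=1$. On $\{F_->0>F_+\}$, replace the operator by

$$A(x)=\{a_0+\pi-\nabla\psi(x)\mid-y(x)\in w(x)\pi+N_D(\pi)\}.\tag{9}$$

This changes nothing outside the support of $w$, which is a closed subset of the slab $\{-3<Jv<1\}$. The new operator has nonempty convex values and closed graph.

Since $N_D$ is monotone, $-A$ is locally monotone, and hence maximal monotone, if $(q,\pi)\mapsto(\nabla\psi(q),w(q)\pi)$ is monotone on $E\times D$. By differentiation, it suffices that

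$$\max_{\pi\in D}|\pi|^2\,|\nabla w|^2\le4(\operatorname{Re}w)\,\lambda_{\min}(\nabla^2\psi)\qquad\text{on }E.\tag{10}$$

Whether or not Eq. 10 holds, $F_\pm$ increase at a fixed positive rate along trajectories. So, for the inputs under consideration, middle parts have bounded duration and satisfy $|q(u)|<R_0$, where $R_0$ is independent of $\psi$ and $w$.

We take

$$w=\sum_{i\ge1}\lambda_i\big(|\nabla\chi_i|^2+\sqrt{-1}\,\chi_i\big),\qquad\psi=\sum_{i\ge1}\varepsilon_i\psi_i,$$

with $\lambda_i,\varepsilon_i>0$. Here $\chi_i\ge0$ is smooth and supported in

$$\{0.9\cdot4^{-i}<|z|<3.1\cdot4^{-i},\quad|\zeta|<\Delta_i,\quad-5/2<a_0<19/20\},$$

and it equals $1$ on a neighborhood of

$$K_i=\{ze+tb\mid4^{-i}\le|z|\le3\cdot4^{-i},\ -2\le t\le9/10\}.$$

The supports are pairwise disjoint.

The function $\psi_i\ge0$ is smooth and convex, with bounded first and second derivatives. It vanishes on $\{|z|\le0.8\cdot4^{-i},\ |q|\le R_0\}$ and has positive definite Hessian on $\operatorname{supp}\chi_i$. To construct it, fix a smooth convex $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi''>0$ on $(0,\infty)$, and $\phi',\phi''$ bounded. Each point of $\operatorname{supp}\chi_i$ is separated from the above compact convex set by an open set of affine functions $\ell$. By compactness, a finite sum of functions $\phi\circ\ell$ suffices.

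On $\{|z|\le8\cdot4^{-j},\ |q|\le R_0\}$, only the terms with $i\ge j-1$ contribute. Call their sums $w^{(j)}$ and $\psi^{(j)}$.

*Step 2: thin supports.* For each $j\ge1$ we claim that there is $\delta_j>0$ with the following property. Suppose that

$$\sup_{i\ge j-1}\Delta_i\le\delta_j,\qquad\|w^{(j)}\|_{C^1}+\|\nabla\psi^{(j)}\|_{C^1}\le\delta_j.\tag{11}$$

Then, for inputs $ze+\beta g$ with $|z|\le4^{1-j}$ and $-1\le\beta\le2$, we have $|z(u)-z|\le\eta4^{-j}$ throughout the middle part. Moreover, the output is within $\eta4^{-j}$ of a vector as in Eq. 8, with $0\le\alpha\le(1-\beta)_+$.

Otherwise, take a sequence of counterexamples for which the quantities in Eq. 11 tend to zero. Stop each middle part if $|z(u)|$ reaches $8\cdot4^{-j}$. Along a subsequence, the inputs, the durations and the stopped curves converge. The limit curve $u$ starts at

$$ze+\beta g-3v=ze+\beta b-(\beta+3)v.$$

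Lemma 3.4 applies on each shorter time interval. Thus $u$ moves with velocity $v$ until it reaches $ze+\beta b$, and afterwards $u'\in\mathcal V$.

From then on, $\zeta(u)$ is nondecreasing. While $\zeta(u)=0$, Definition 3.2 makes $u'$ a positive multiple of $b$. Once $\zeta(u)>0$, the approximating curves locally avoid the support of $w$, so $u'$ is a positive multiple of $b_0$. In every phase $z(u)$ is constant. Hence the curves far along the sequence were not stopped early.

Since $f_0(u)=0$, the limit curve ends where $Jv=1$. If $\beta\ge1$, its endpoint is $ze+\beta g+v$. If $\beta<1$, its endpoint is $ze+(1-\alpha)b+\alpha b_0$ with $0\le\alpha\le1-\beta$. Subtracting $v$ gives Eq. 8 in both cases. This contradiction proves the claim.

Now fix $\Delta_i\le\min_{j\le i+1}\delta_j$, and then fix $\chi_i$ and $\psi_i$.

*Step 3: sustained oscillation.* We claim that, after decreasing the second bound in Eq. 11, the output satisfies $\zeta\le0.22$ whenever $4^{-j}\le|z|\le3\cdot4^{-j}$.

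Again take a limit $u$ of counterexamples, this time with the $\chi_i$ fixed. By Step 2 they are not stopped early. Before $u$ reaches $E$, we have $q(u)=ze+\langle u,Jv\rangle b$.

If $\beta<9/10$, then $u$ reaches $E$ at a point of $K_j$. Near $K_j$, the function $w$ is the imaginary constant $\sqrt{-1}\,\lambda_j$. By item 3 of Lemma 3.4, $u$ continues in the direction $b$ as long as $q(u)$ stays in this neighborhood. Hence it does so at least until $Jv=9/10$.

For every $\beta$, therefore, $\zeta(u)=0$ until $Jv=9/10$. Since $\zeta\le2a_0$ on $\mathcal V$ and $\zeta(v)=0$, the endpoint has $\zeta\le0.2$. This proves the claim.

*Step 4: conclusion.* The conditions imposed at scale $j$ involve only indices $i\ge j-1$. Thus each index is subject to finitely many of them. Choose the $\varepsilon_i$, and then the $\lambda_i$, small enough to meet all these conditions, with summable contributions to the norms.

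We can also arrange Eq. 10. On $\operatorname{supp}\chi_i$, its left side is at most $C_i\lambda_i^2|\nabla\chi_i|^2$, while its right side is at least $c_i\varepsilon_i\lambda_i|\nabla\chi_i|^2$ with $c_i>0$. Outside these supports its left side vanishes. Thus $A$ is a gate.

For item 2, apply Step 2 with $4^{-j}\le|z|\le4^{1-j}$. The value of $\zeta$ at the vector in Eq. 8 is $\alpha$, so Step 3 gives the last assertion.

For input $0$, Step 2 applies for every $j$, so $z(u)\equiv0$ on the middle part. Hence $w$, $\psi$ and $\nabla\psi$ vanish along it. By Lemma 3.4 for a constant sequence, it moves along $v$ to the origin and then along $b_0$. Its output is $b_0-v=g+k$. □

The gate just constructed acts on a prescribed range of sizes of $z$. Two copies cover all small $z\ne0$.

**Proposition 5.2** *Let $L=\mathbb Re$, let $v'$ be a direction, and let $L'\subset Y_{v'}$ be a line through the origin. There are $r,\Lambda>0$ and a gate from $v$ to $v'$, with $0$ in its entrance and cost at most $C(\operatorname{diam}D+\|Jv-Jv'\|)$, such that every passage with input $|x|\le r$ and output $x'$ satisfies:*

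1. *$x'\in L'$;*
2. *$x'\ne0$ if $x\in L$;*
3. *$|x'|\le\Lambda|x|$ if $x\in L\setminus\{0\}$.*

*The constant $C$ is absolute.*

*Proof* We compose a bounded number of gates. Those from Lemma 4.3 are given cost at most $\operatorname{diam}D$. At each step, we take $R$ larger than all preceding outputs arising from $|x|\le1$. We follow an input $ze$, with $z$ small. The constants in the error terms will be independent of $\eta$, which is chosen small at the end.

First apply Proposition 5.1, translated along $v$ so that its entrance contains $0$. Measure subsequent positions from $o=g+k$; that is, translate the following gates from $v$ to $v$ by $o$. The position is $0$ if $z=0$. Otherwise it is

$$ze-(1-\alpha)k+O(\eta|z|),\qquad0\le\alpha\le1,$$

with $\alpha\le1/4$ if $|z|\in G$.

Put $W=\operatorname{span}(g,k)$. By Lemma 4.4, projections along vectors of $W$ send $-k$ to $c_1g$, with $c_1>0$. They preserve the class of $e$ modulo $W$. A second application, with $U=\mathbb Rg$, sends the image of $e$ to $c_2e+c_3g$, with $c_2>0$, and fixes $g$. Apply these projections and collapse onto $\operatorname{span}(e,g)$. With $e'=c_2e/(2c_1)$, the position is now exactly $c_1(z'e'+\beta g)$, where

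$$z'=2z+O(\eta|z|),\qquad\beta=1-\alpha+O(|z|).$$

For $z=0$ it is still $0$.

Next apply Proposition 5.1 with $e'$ in place of $e$, dilated by $c_1$. For $z=0$ the result is $c_1(g+k)$. For $z\ne0$ it is

$$c_1(z'e'+\gamma g+\alpha'k)+O(\eta|z|),\qquad1\le\gamma\le2,\quad0\le\alpha'\le1/3.\tag{12}$$

Indeed, if $|z|\in G$, then $\alpha'\le(1-\beta)_+\le1/4+O(|z|)$. If $|z|\notin G$, then $2|z|\in(\frac32\,4^{-j},2\cdot4^{-j})$ for some $j\ge1$. So $|z'|\in G$ and $\alpha'\le1/4$.

By Lemma 4.4, there is a small $d_0\in W$ with $\nu_{d_0}(g)=0$ and $\nu_{d_0}(k)<0$. Perturb it to $d=d_0+te$, with $t\ne0$ small. By continuity, there is $c$ such that

$$\nu_d(c_1(g+k))<c<\nu_d(c_1(\gamma g+\alpha'k))\qquad(1\le\gamma\le2,\ 0\le\alpha'\le1/3).$$

For small $z\ne0$, the sweep for $(d,c)$ leaves the vectors in Eq. 12 unchanged. For $z=0$, it adds a positive multiple of $d$.

After this sweep, project along $g$ and then along the image of $k$. The resulting linear map $P$ has kernel $W$. Collapse onto $\mathbb RPe$. Every input with $|x|\le1$ has now been sent to this line. Input $0$ has been sent to a nonzero vector. A small input $ze\ne0$ has been sent to $(c_2z+O(\eta|z|))Pe$, which is nonzero once $\eta$ is fixed small enough.

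Finally, use Lemma 4.5 to pass from $v$ to $v'$ and to send the offset $o$ to $0$. Then use Lemma 4.4, with $U=\{0\}$, to map the resulting line bijectively onto $L'$. □

## 6 Solvability of the Evolution Equation

**Theorem 6.1** *Let $X$ be a five-dimensional, smooth, strictly convex, non-Euclidean normed space, and let $\varepsilon>0$. There is an everywhere defined maximal monotone operator $T:X\rightrightarrows X^*$, with range within $\varepsilon$ of a fixed unit functional, for which Eq. 2 has no local solution with $x_0=0$.*

*Proof* By Corollary 3.3 and compactness, there are a unit vector $v_*$, drifting sections of diameters $\delta_m$, and boundary points $Jv_m$ of these sections, such that

$$\sum_{m\ge0}(\delta_m+\|Jv_m-Jv_*\|)$$

is as small as we please. Let $L_m\subset Y_{v_m}$ be the associated lines. For $m\ge1$, Proposition 5.2 gives a gate $A_m$ from $v_m$ to $v_{m-1}$, with $L=L_m$, $L'=L_{m-1}$, and constants $r_m$ and $\Lambda_m\ge1$. The sum of the costs is small. Multiply the gates by positive constants so that $a_{m+1}^+=a_m^-$ and $a_m^-\to Jv_*$.

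For scales $t_m>0$ to be chosen, put $T=-A$, where

$$A(x)=Jv_*+\sum_{m\ge1}\big(A_m(x/t_m)-a_m^-\big).$$

The terms have summable uniform bounds. Hence $T$ is monotone and has nonempty convex values and closed graph, so it is maximal monotone. Its range is close to $-Jv_*$. All velocities therefore lie in a compact convex set $K\subset\Omega$, independent of the scales.

Choose $0<\alpha_m<\beta_m$ such that $tK$ lies in the entrance of $A_m$ for $0\le t\le\alpha_m$, and in its exit for $t\ge\beta_m$. Decrease $\alpha_m$ so that, for $t\le\alpha_m$, the projection of $tK$ onto $Y_{v_m}$ along $v_m$ lies in $\{|x|\le r_m\}$. With $\tau_m=\beta_mt_m$, choose the scales inductively so that

$$\tau_{m+1}\le\alpha_mt_m,\qquad\Lambda_1\cdots\Lambda_m\tau_{m+1}\le2^{-m}.$$

Suppose that $u$ is a local solution with $u(0)=0$. Then $u(t)\in tK$. Consider only $m$ so large that $u$ is defined up to time $\tau_m$. On $[\tau_{m+1},\tau_m]$, the rescaled curve is in the exit of every gate of larger index and in the entrance of every gate of smaller index. The series telescopes, giving $A(u)=A_m(u/t_m)$.

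Let $x_m$ be the projection of $u(\tau_{m+1})$ onto $Y_{v_m}$ along $v_m$. After rescaling, the arc just described extends to a passage of $A_m$ with input $x_m/t_m$ and output $x_{m-1}/t_m$. The input has norm at most $r_m$.

Item 1 of Proposition 5.2 shows that $x_m\in L_m$ for all large $m$. Item 2 then shows that $x_m\ne0$ for all large $m$. Item 3 now gives, for $l>m$,

$$|x_m|\le\Lambda_{m+1}\cdots\Lambda_l|x_l|\le C\Lambda_1\cdots\Lambda_l\tau_{l+1}\le C2^{-l}.$$

Letting $l\to\infty$, we get $x_m=0$, a contradiction. □

**Theorem 6.2** *Let $X$ be a smooth and strictly convex real Banach space of dimension at least five, possibly infinite. The following are equivalent:*

1. *$X$ is a Hilbert space in its given norm.*
2. *Eq. 2 has a local solution for every maximal monotone $T$ and every $x_0\in\operatorname{Dom}(T)$.*
3. *Eq. 2 has a local solution with $x_0=0$ for every everywhere defined maximal monotone $T$ of type (D) with bounded range.*

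*Proof* By Theorem 2.1, item 1 implies item 2, which implies item 3.

If $X$ is not a Hilbert space, the parallelogram law fails in some five-dimensional subspace $Z$. This subspace is smooth and strictly convex. Let $T_0$ be the operator on $Z$ given by Theorem 6.1, and let $P:X\to Z$ be a bounded projection. Choose $M$ such that $\|P^*p\|\le M/2$ for all $p$ in the range of $T_0$. Define

$$T=P^*T_0P+M\,\partial\operatorname{dist}(\cdot,Z).$$

With respect to $X=Z\oplus\ker P$, this is the direct product of $T_0$ and a subdifferential. By Theorem 2.2 it is maximal monotone of type (D). It is everywhere defined and has bounded range.

Suppose that $u$ is a local solution from $0$. Write $-Ju'=P^*p+M\xi$, with $p\in T_0(Pu)$ and $\xi\in\partial\operatorname{dist}(\cdot,Z)(u)$. Where $u\notin Z$, we have $\|\xi\|=1$, so $\|u'\|\ge M/2$. Almost everywhere on that set,

$$M\frac d{dt}\operatorname{dist}(u,Z)=M\langle u',\xi\rangle=-\|u'\|^2-\langle u',P^*p\rangle\le0.$$

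Thus $u$ stays in $Z$. Restricting the inclusion to $Z$ contradicts Theorem 6.1. □

The construction uses smoothness and strict convexity only in $Z$. So item 3 fails in every Banach space that contains a five-dimensional, smooth, strictly convex, non-Euclidean subspace.

**Corollary 6.3** *For each of the following inclusions there is an everywhere defined maximal monotone $T$ on $\mathbb R^5$, with bounded range, for which no local solution starts at $0$:*

1. *$(|u_i'|^{p-2}u_i')_{i=1}^5+T(u)\ni0$, for any given $1<p<\infty$ with $p\ne2$;*
2. *$u'+\varepsilon\nabla\Psi(u')+T(u)\ni0$, for any given $\varepsilon>0$, where $\Psi=\frac12\|\cdot\|_4^2$.*

*Proof* For item 1, apply Theorem 6.1 to $\ell_p^5$. The first term is $\|u'\|_p^{p-2}Ju'$. Since the range of $T$ is bounded and bounded away from zero, a bi-Lipschitz change of time turns the inclusion into Eq. 2. For item 2, use the norm $(\|x\|_2^2+\varepsilon\|x\|_4^2)^{1/2}$. □

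In item 2, $\nabla\Psi$ is monotone and Lipschitz. Thus Kōmura's theorem does not survive an arbitrarily small perturbation of this kind in the velocity term.

Theorem 6.1 also shows what happens to the regularization. For that operator, $T_\lambda$ is continuous and takes values in the range of $T$. So $Ju_\lambda'+T_\lambda u_\lambda=0$, $u_\lambda(0)=0$, has global solutions, and they are uniformly Lipschitz. Along subsequences $\lambda\to0$ they converge locally uniformly, but no limit solves Eq. 2 on any interval $[0,\tau]$.

Finally, some restriction on the dimension is necessary.

**Proposition 6.4** *If $X$ is a smooth and strictly convex plane, then Eq. 2 has a solution on $[0,\infty)$ for every maximal monotone $T$ and every $x_0\in\operatorname{Dom}(T)$.*

*Proof* Take $p_0\in T(x_0)$, and put $x_{j+1}=R_\lambda x_j$ and $p_{j+1}=T_\lambda x_j$. Monotonicity gives $\langle J^{-1}p_{j+1},p_j\rangle\ge\|p_{j+1}\|^2$, whence

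$$\|p_{j+1}\|\le\|(p_j+p_{j+1})/2\|\le\|p_j\|.\tag{13}$$

Let $u_\lambda$ and $p_\lambda$ be the piecewise affine and piecewise constant interpolants with step $\lambda$, so that $Ju_\lambda'=-p_\lambda$. Along a sequence $\lambda\to0$, we have $u_\lambda\to u$ locally uniformly and, by Helly's theorem, $\|p_\lambda\|\to\sigma$ pointwise. It suffices to verify the inclusion before the first time at which $0\in T(u)$, since a solution can then be continued as a constant.

Let $t>0$ be such an earlier time, at which $u$ is differentiable and $\sigma$ is continuous. Put $\Gamma=\{p\in T(u(t))\mid\|p\|=\sigma(t)\}$. On a small neighborhood of $t$, and for small $\lambda$, the values of $p_\lambda$ are arbitrarily close to $\Gamma$, because $T$ has closed graph. Its jumps there are arbitrarily small, by Eq. 13 and uniform convexity.

If $T(u(t))$ lies in a line, $\Gamma$ has at most two points. Then $p_\lambda$ stays near one of them, and $-Ju'(t)\in\Gamma$.

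Otherwise $T(u(t))$ has interior. By monotonicity, this happens for only countably many values of $u(t)$. Since $0\notin T(u(t))$, the set $\Gamma$ lies in a compact arc of the circle $\{\|p\|=\sigma(t)\}$ containing no pair of opposite points. The same holds for $J^{-1}\Gamma$, because $J^{-1}$ is an odd homeomorphism. Hence $-u'(t)\in\operatorname{conv}J^{-1}\Gamma$ is nonzero. As $u'=0$ a.e. on the preimage of a countable set, these times form a null set. □

We do not know whether Theorem 6.2 holds in dimension three or four.

## References

1. Ambrosio, L., Gigli, N., Savaré, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkhäuser, Basel (2008)
2. Artstein, Z., Vigodner, A.: Singularly perturbed ordinary differential equations with dynamic limits. Proc. R. Soc. Edinb. A **126**, 541–569 (1996)
3. Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
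4. Brezis, H., Crandall, M.G., Pazy, A.: Perturbations of nonlinear maximal monotone sets in Banach space. Commun. Pure Appl. Math. **23**, 123–144 (1970)
5. Colli, P.: On some doubly nonlinear evolution equations in Banach spaces. Japan J. Indust. Appl. Math. **9**, 181–203 (1992)
6. Colli, P., Visintin, A.: On a class of doubly nonlinear evolution equations. Commun. Partial Differ. Equ. **15**, 737–756 (1990)
7. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
8. Godunov, A.N.: Peano's theorem in Banach spaces. Funct. Anal. Appl. **9**, 53–55 (1975)
9. Groemer, H.: Geometric Applications of Fourier Series and Spherical Harmonics. Cambridge University Press, Cambridge (1996)
10. Kōmura, Y.: Nonlinear semi-groups in Hilbert space. J. Math. Soc. Japan **19**, 493–507 (1967)
11. Marques Alves, M., Svaiter, B.F.: Moreau–Yosida regularization of maximal monotone operators of type (D). Set-Valued Var. Anal. **19**, 97–106 (2011)
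12. Mielke, A., Rossi, R., Savaré, G.: Nonsmooth analysis of doubly nonlinear evolution equations. Calc. Var. Partial Differ. Equ. **46**, 253–310 (2013)
13. Ohta, S.: How does the contraction property fail for convex functions on normed spaces? (2023). arXiv:2311.15152
14. Ohta, S., Sturm, K.-T.: Non-contraction of heat flow on Minkowski spaces. Arch. Ration. Mech. Anal. **204**, 917–944 (2012)
15. Pinzi, A., Riva, F., Savaré, G.: A direct method for doubly nonlinear equations via convexification in spaces of measures and duality (2026). arXiv:2602.09808
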